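\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{conjecture}[theorem]{Conjecture}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\PSPACE}{\textsf{PSPACE}}
\DeclareMathOperator{\TV}{TV}

\title{The Exact Noise Threshold for Planning in\\ Locally Observed POMDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Golowich, Moitra and Rohatgi showed that a partially observable Markov decision process (POMDP) can be solved in quasipolynomial time if each observation is informative about the whole state. Their condition degrades exponentially when the state consists of many variables, each read by its own noisy sensor. We ask: \emph{How noisy can such sensors be before planning becomes hard?}

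We answer this question exactly. Let the state be a string of bits that evolves by arbitrary stochastic, action-dependent gates on at most $d$ bits, and let $Z<1$ be the Bhattacharyya coefficient of the sensor. If $Z<1/(2d-1)$, near-optimal planning takes quasipolynomial time. If $Z>1/(2d-1)$, it is \PSPACE-hard under randomized reductions. This holds for every such sensor and every $d\ge2$. Filtering changes at the same point. Below the threshold, the belief on $n$ bits can be approximately sampled in time polynomial in $n$ from the last $O(\log n)$ steps. Above it, the filter can depend on observations that are exponentially old, and sampling from it is as hard as learning parity with noise.
\end{abstract}

\section{Introduction}

An agent that sees its environment through noisy measurements may need its entire history in order to act well. For this reason, planning in a known POMDP is \PSPACE-complete \cite{PT87}. Golowich, Moitra and Rohatgi \cite{GMR22} found a way around this barrier that relies on the measurements alone. An observation matrix $\mathbb O$ is \emph{$\gamma$-observable} \cite{EKM07} if $\|\mathbb O^\top(b-b')\|_1\ge\gamma\|b-b'\|_1$ for all distributions $b,b'$ on states. Under this condition they compute an $\epsilon$-suboptimal policy in time $H(OA)^{O(\log(SH/\epsilon)/\gamma^4)}$. Here $S$, $A$ and $O$ count states, actions and observations, and $H$ is the horizon.

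The appeal of such an assumption is that a designer can meet it by improving the sensors. In most systems, however, the state is a list of $n$ variables, and each variable has a sensor of its own. If one sensor has observability constant $\gamma<1$, then the $n$ sensors together have constant at most $\gamma^n$, as one sees by taking a tensor power of the worst vector $b-b'$. The running time above is then exponential in a power of $S$, even if each sensor is right $99.9\%$ of the time. So the existing guarantee does not tell the designer how good the sensors have to be.

\paragraph{Local sensors.} We study the following model. It limits how many variables interact at once, and places no condition on how they interact. In particular, the dynamics may be deterministic and need not mix.

\begin{definition}\label{def:model}
A \emph{sensor} is a channel $W$ from a finite alphabet $\Sigma$ to a finite set $\Y$. It is \emph{binary} if $\Sigma=\{0,1\}$. A \emph{$(W,d)$-POMDP} has state space $\Sigma^n$, observation space $\Y^n$, and a known initial state. At each step every variable is observed through an independent copy of $W$. For each step $h$ there is a partition of $[n]$ into blocks of size at most $d$, not depending on the action, such that
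\[
\T_h(x'\mid x,a)=\prod_{\text{blocks }B}\T_{h,B}(x'_B\mid x_B,a).
\]
The kernels $\T_{h,B}$, which we call \emph{gates}, and the rewards are arbitrary.
\end{definition}

The observability constant $\gamma$ of $W$ is the least total variation distance between $W^\top b$ and $W^\top b'$ over distributions $b,b'$ with disjoint supports. The quantity that matters here is its Hellinger counterpart,
\[
Z(W)=\max_{b,b'\text{ with disjoint supports}}\ \sum_{y\in\Y}\sqrt{(W^\top b)(y)\,(W^\top b')(y)} .
\]
It satisfies $1-\gamma\le Z(W)\le\sqrt{1-\gamma^2}$. For a binary sensor it is the Bhattacharyya coefficient $\sum_y\sqrt{W(y|0)W(y|1)}$, which equals $1$ only if the sensor is useless.

\paragraph{Main results.} Our main theorem locates the boundary between easy and hard planning for every binary sensor and every gate size.

\begin{theorem}\label{thm:main}
Fix $d\ge2$ and a binary sensor $W$ with $Z(W)<1$.
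\begin{enumerate}
\item If $Z(W)<1/(2d-1)$, there is an algorithm that computes an $\epsilon$-suboptimal policy, and the optimal value to within $\epsilon$, for any $(W,d)$-POMDP in time $(OA)^{O(\log(nH/\epsilon))}$.
\item If $Z(W)>1/(2d-1)$, then approximating the optimal value of a $(W,d)$-POMDP to within additive error $1$ is \PSPACE-hard under randomized polynomial-time reductions. This holds with two actions, and with the full transition and observation matrices written out in the input.
\end{enumerate}
\end{theorem}

Thus, as soon as the threshold is crossed, planning is as hard as it is with no assumption at all. For pairwise interactions ($d=2$) the theorem gives the following critical values. The last column shows that observability alone does not determine the answer.
\begin{center}
\begin{tabular}{l|c|c|c}
The sensor, with probability $\delta$, & $Z(W)$ & critical $\delta$ & $\gamma$ at the threshold\\ \hline
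flips the bit & $2\sqrt{\delta(1-\delta)}$ & $\frac12-\frac{\sqrt2}{3}\approx0.0286$ & $2\sqrt2/3$\\
reports a $1$ as a $0$ & $\sqrt\delta$ & $1/9$ & $8/9$\\
erases the bit & $\delta$ & $1/3$ & $2/3$
\end{tabular}
\end{center}

The algorithm rests on a filter that has short memory and runs in time polylogarithmic in the number of states. Write $b_h$ for the belief at step $h$, that is, the law of the state given the history.

\begin{theorem}\label{thm:filter}
Let $W$ be binary with $Z(W)<1/(2d-1)$. There is an algorithm that reads the last $O(\log(n/\epsilon))$ actions and observations of a $(W,d)$-POMDP, runs in time $(n/\epsilon)^{O(1)}$, and outputs a random state whose law $\hat b_h$ satisfies $\E\,\TV(b_h,\hat b_h)\le\epsilon$ for every $h$ and under every policy.
\end{theorem}

\paragraph{Lower bounds.} Both conclusions of Theorem~\ref{thm:filter} fail on the other side of the threshold, even without control.

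\begin{theorem}\label{thm:filter-lb}
Let $1/(2d-1)<Z(W)<1$, and consider $(W,d)$-POMDPs with a single action.
\begin{enumerate}
\item For infinitely many $n$ there is one with $H=e^{\Omega(n)}$ in which every estimate $\hat b_H$ that ignores the first $O(\log n)$ observations has $\E\,\TV(b_H,\hat b_H)\ge1/3$.
\item If learning parity with noise is hard (Conjecture~\ref{con:lpn}), then no algorithm running in time $(nH)^{O(1)}$ samples from a law $\hat b_H$ with $\E\,\TV(b_H,\hat b_H)\le1/3$ in all of them.
\end{enumerate}
\end{theorem}

\paragraph{Discussion.} Our proofs also cover larger alphabets $\Sigma$. The lower bounds hold unchanged, and the upper bounds hold when $2Z(W)<1/(2d-1)$. We do not know how to remove this factor of two. We also leave open the critical case $Z(W)=1/(2d-1)$, and the variant in which actions choose the partition. The constants in our bounds depend on $W$ and $d$, and they deteriorate near the threshold.

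\subsection{Related work}

\paragraph{Planning from informative observations.} Dobson, Jog and Shiu \cite{DJS26} extended the result of \cite{GMR22} to POMDPs whose state can be guessed from one observation with probability $\rho$. Their exponent is proportional to $1/\rho$. For $n$ independent noisy sensors $\rho$ is exponentially small, just as $\gamma$ is. Our passage from a short-memory filter to a planner follows \cite{GMR22}.

\paragraph{Filtering in high dimension.} Boyen and Koller \cite{BK98} and Rebeschini and van Handel \cite{RvH15a} analyze filters for factored models under mixing and weak-interaction assumptions. Rebeschini and van Handel \cite{RvH15b} also exhibit a phase transition for filter stability, caused by a symmetry that the sensors cannot see. Zhang and Gopalakrishnan \cite{ZG25} show that sufficiently weak noise on a Gibbs distribution can be reversed locally, for a noise level that depends on the temperature.

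\paragraph{Sparse codes and sharp thresholds.} The equation $(2d-1)Z=1$ is familiar in coding theory. For bit-flip noise it gives the best possible decoding threshold for cycle codes of $2d$-regular graphs \cite{DZ97,TZ97}. A Bhattacharyya coefficient also governs the planted matching problem, where Ding, Wu, Xu and Yang \cite{DWXY23} join locally grown trees into long paths of high likelihood. Both ideas inform Section~\ref{sec:switch}. Those thresholds are statistical and concern particular models. Ours is computational and concerns the worst model in a class, like the threshold of Weitz and Sly for the hard-core model \cite{Wei06,Sly10}. General sparse codes are known to tolerate a small constant noise rate \cite{KP13,Got14}, recently with fast decoding \cite{MW26}.

\paragraph{Sources of our techniques.} Our filter combines van den Berg's exchange of disagreement clusters \cite{vdB93}, Moitra's idea of certifying a coupling by a linear program \cite{Moi19}, and the tree-graph method of Aizenman and Newman \cite{AN84}. It also uses the observation from \cite{KP13,Got14} that, where two configurations disagree, one of them must contradict the data often. Our lower bounds use additive sharing and refreshing from leakage-resilient cryptography \cite{ISW03,Ajt11,ADF16}. A standard step there is to treat a noisy reading as an erasure with probability $1-\gamma$ and as a perfect reading otherwise \cite{DDF14}. That step alone cannot reach our threshold, because $1-\gamma$ can be of order $Z^2$.

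\subsection{Organization}

Section~\ref{sec:prelim} fixes notation and Section~\ref{sec:overview} outlines the proofs. Section~\ref{sec:filter} constructs the filter, and Section~\ref{sec:plan} derives the planner. Section~\ref{sec:lb} contains the lower bounds. Two elementary lemmas are proved in the appendix.

\section{Preliminaries}\label{sec:prelim}

Throughout, $\kappa=2d-1$, $Z=Z(W)$ and $\epsilon\le1/2$. Implicit constants depend only on $W$ and $d$. All input probabilities are rational, and running times omit polynomial factors in their bit length.

\subsection{POMDPs, wires and gates}

We use the conventions of \cite{GMR22}. At step $h<H$ the agent chooses $a_h$ based on the history $(a_{1:h-1},y_{2:h})$. The state moves to $X_{h+1}\sim\T_h(\cdot\mid X_h,a_h)$, and the agent sees $y_{h+1}$ and receives a reward $R_{h+1}(y_{h+1})\in[0,1]$. The value of a policy is its expected total reward.

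A \emph{wire} is a pair $u=(t,i)$ with $t\ge2$. It carries the value $X_u$ of variable $i$ at step $t$, and has an observation $y_u$. The gate $\T_{t,B}$ \emph{touches} the wires $(t,i)$ and $(t+1,i)$ for $i\in B$. Each wire touches at most two gates, and each gate touches at most $\kappa+1$ wires.

\subsection{Distances and tests}

For two laws $P,P'$ of a finite sequence, coupling one term at a time gives
\begin{equation}\label{eq:hybrid}
\TV(P,P')\le\sum_i\E_{x\sim P}\TV\big(P(\cdot\mid x_{<i}),P'(\cdot\mid x_{<i})\big).
\end{equation}
The upper bounds use the sensor only through the next lemma, proved in Appendix~\ref{app}. For a binary sensor, one should think of $r(\sigma,y)$ as $\sqrt{W(y|1-\sigma)/W(y|\sigma)}$.

\begin{lemma}\label{lem:test}
Let $\beta>Z$ if $W$ is binary, and $\beta>2Z$ otherwise. There is a positive rational-valued function $r$ on $\Sigma\times\Y$ such that $r(\sigma,y)r(\sigma',y)\ge1$ whenever $\sigma\ne\sigma'$, and $\sum_yW(y|\sigma)r(\sigma,y)\le\beta$ for every $\sigma$.
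\end{lemma}

\section{Technical overview}\label{sec:overview}

\paragraph{Where the threshold comes from.} Uncertainty about one wire can affect a distant wire only along a path on which two plausible trajectories differ. A path that enters a gate can leave it in $\kappa$ ways. The sensors fail to tell the two trajectories apart on a path of length $\ell$ with probability roughly $Z^\ell$. So long ambiguous paths are rare if $\kappa Z<1$, and can be plentiful if $\kappa Z>1$.

\paragraph{Below the threshold.} Decay of correlations does not by itself give an efficient filter, since a ball of logarithmic radius may contain polynomially many wires. However, only polynomially many connected sets of logarithmic \emph{size} contain a given wire. We write a linear program for the posterior marginals on these sets. Its objective penalizes assignments that contradict the sensors on a tree. Any two solutions with small objective nearly agree, and a suitable weighting of the trees makes the objective of the true posterior small whenever $\kappa Z<1$.

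\paragraph{Above the threshold.} Here we must turn a slight excess of ambiguous paths into a memory that leaks almost nothing. We first build a \emph{switchboard}: a random circuit with arbitrarily many ports, any two of which are joined, with constant probability, by a path that can be flipped without changing the likelihood. A small piece of circuitry is occasionally erased in its entirety, and it then acts as a hidden gate of large degree. Such pieces are far too rare to meet one another directly. Switchboards join them however rare they are, and the result is a giant hidden component.

\paragraph{From hidden parities to planning.} This construction hides linear operations over $\F_2$, and these turn out to suffice. The agent plays a satisfiability game in public. Whenever it falsifies a literal, the system secretly adds a code for that literal to a hidden sum, with small probability. The agent pays if the final sum spells out a clause. Since it cannot tell which literals were recorded, it has to satisfy every clause.

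\section{Filtering below the threshold}\label{sec:filter}

In this section we prove Theorem~\ref{thm:filter}. Fix $\beta<1/\kappa$ and $r$ as in Lemma~\ref{lem:test}. Fix a step $h$ and consider only the wires and gates that lead up to $X_h$. Two wires are \emph{adjacent} if they touch a common gate. For a set $C$ of wires, $\partial C$ is the set of wires outside $C$ that are adjacent to $C$.

For a set $T$ of wires and $\sigma\in\Sigma^T$, put $r_T(\sigma)=\prod_{u\in T}r(\sigma_u,y_u)$. Given the past and the current state, the current observations are independent. Conditioning one step at a time therefore shows that, under every policy,
\begin{equation}\label{eq:moment}
\E\,r_T(X_T)\le\beta^{|T|}.
\end{equation}

\subsection{Covering connected sets by trees}

A union bound over connected sets would lose a constant factor in the threshold. The following weights avoid this loss. Let $\chi=2/(1-\kappa\beta)$ and $\zeta=1/(6\chi^2)$. Fix a wire $v$ and an integer $K\ge2$.

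\begin{lemma}\label{lem:cover}
One can compute in time $2^{O(K)}$ weights $c_T\ge0$, indexed by the connected sets $T\ni v$ with $|T|\le K$, such that
\[
\sum_{T\subseteq C}c_T\ge1\ \text{ for every connected }C\ni v\text{ with }|C|=K,
\qquad\text{and}\qquad
\sum_Tc_T\beta^{|T|}\le2(1+\zeta)^{1-K}.
\]
\end{lemma}

\begin{proof}
A \emph{marked tree} is a rooted subtree of the adjacency graph in which every path leading away from the root is an induced path, together with a set of marked non-root vertices that includes all non-root leaves. Let $c_T$ be $(1+\zeta)^{1-K}$ times the sum of $\zeta^{\#\text{marks}}$ over the marked trees with root $v$ and vertex set $T$. Degrees are bounded, so these trees can be listed in time $2^{O(K)}$.

Given $C$, take a breadth-first spanning tree of $C$ from $v$. Its paths from the root are shortest paths in $C$, so they are induced. Each $M\subseteq C\setminus\{v\}$ is the mark set of a marked tree, namely the union of the tree paths from $v$ to $M$. Since $\sum_M\zeta^{|M|}=(1+\zeta)^{K-1}$, the first inequality follows.

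For the second, note that three consecutive wires of an induced path cannot touch a common gate. So at most $2\kappa^\ell$ induced paths of length $\ell$ start at any wire, and the sum of $\beta^{\text{length}}$ over those of positive length is at most $\chi$. Give a marked tree the weight $\zeta^{\#\text{marks}}\beta^{\#\text{non-root vertices}}$, and call it a \emph{branch} if its root has exactly one child. Let $g_j$ be the maximum, over roots, of the total weight of the branches with at most $j$ non-root vertices. Then $g_0=0$.

Follow a branch from its root to the first vertex that is marked or has at least two children. A set of smaller branches hangs from that vertex, and there are at least two of them if it is unmarked. Hence
\[
g_{j+1}\le\chi\big(\zeta e^{g_j}+e^{g_j}-1-g_j\big)\le\chi e^{g_j}\big(\zeta+g_j^2/2\big).
\]
If $g_j\le1/(2\chi)\le1/4$, the right side is at most $e^{1/4}(\frac16+\frac18)/\chi\le1/(2\chi)$. So $g_j\le1/4$ for all $j$. A marked tree is a set of branches at its root, so the marked trees rooted at $v$ have total weight at most $e^{1/4}\le2$.
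\end{proof}

\subsection{A linear program for one marginal}

Condition on a history, and on the values of some of the wires at step $h$. The resulting law $\nu$ of all the wires is proportional to a product of \emph{factors}. There is one factor for each gate, one factor $W(y_u|x_u)$ for each wire, and one indicator for each conditioned wire. Let $w_C$ be the product of the factors that involve a wire of $C$. It depends only on the wires in $C\cup\partial C$.

The linear program has a probability distribution $p_U$ on $\Sigma^U$ for every connected set $U\ni v$ with $|U|\le4dK$. There are two kinds of constraints.
\begin{enumerate}
\item[(C1)] If $U\subseteq U'$, then $p_U$ is the marginal of $p_{U'}$.
\item[(C2)] For each connected $C\ni v$ with $|C|<K$, we have $p_{C\cup\partial C}(\sigma)=w_C(\sigma)\lambda_C(\sigma_{\partial C})$, where the numbers $\lambda_C(\cdot)\ge0$ are further variables.
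\end{enumerate}
The objective is to minimize
\[
\Phi(p)=\sum_Tc_T\,\E_{\sigma\sim p_T}\,r_T(\sigma).
\]
The program has size $2^{O(K)}$ and involves only the last $4dK+1$ actions and observations. The marginals of $\nu$ are feasible, because the factors outside $w_C$ do not involve $C$.

\begin{lemma}\label{lem:lp}
Any two feasible points $p,p'$ satisfy $\TV(p_v,p'_v)\le(\Phi(p)+\Phi(p'))/2$.
\end{lemma}

\begin{proof}
We grow a set $U$ and two assignments $\sigma,\sigma'\in\Sigma^U$, and write $C$ for the set on which they differ. Start with $U=\{v\}$ and independent $\sigma_v\sim p_v$ and $\sigma'_v\sim p'_v$. While $|C|<K$ and $\partial C\not\subseteq U$, add to $U$ the first wire of $\partial C\setminus U$ in some fixed order. Extend $\sigma$ and $\sigma'$ to that wire independently, using the conditional laws given by $p$ and $p'$. The set $C$ is always empty or connected, and $|U|\le(2\kappa+1)K=(4d-1)K$. By (C1), a node $(U,\sigma,\sigma')$ of this decision tree is reached with probability $p_U(\sigma)p'_U(\sigma')$.

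Call a leaf \emph{closed} if $|C|<K$. Exchanging $\sigma$ and $\sigma'$ maps closed leaves to closed leaves. We claim that it preserves their probabilities. This is trivial if $C$ is empty. Otherwise $U=C\cup\partial C$ and the assignments agree on $\partial C$, so (C2) gives $p_U(\sigma)p'_U(\sigma')=p_U(\sigma')p'_U(\sigma)$. Thus $\sigma_v$ and $\sigma'_v$ have the same law on the event that the leaf is closed. By Lemma~\ref{lem:cover},
\[
\TV(p_v,p'_v)\le\Pr[|C|=K]\le\sum_Tc_T\Pr[T\subseteq C].
\]

Fix $T$ and $\tau,\tau'\in\Sigma^T$. Give the node $(U,\sigma,\sigma')$ the mass $p_{U\cup T}(\sigma\cup\tau)\,p'_{U\cup T}(\sigma'\cup\tau')$, taken to be zero if the assignments conflict. This is defined because $U\cup T$ is connected and has at most $4dK$ wires. By (C1), the mass of a node is the sum of the masses of its children, and the leaves have total mass $p_T(\tau)p'_T(\tau')$. Hence the probability of ending with $T\subseteq U$, $\sigma_T=\tau$ and $\sigma'_T=\tau'$ is at most $p_T(\tau)p'_T(\tau')$.

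If $\tau$ and $\tau'$ differ everywhere, then $r_T(\tau)r_T(\tau')\ge1$, and so $r_T(\tau)+r_T(\tau')\ge2$. Summing over such pairs gives $\Pr[T\subseteq C]\le\frac12(\E_{p_T}r_T+\E_{p'_T}r_T)$, which proves the lemma.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:filter}}]
For $i=1,\dots,n$, solve the program for $v=(h,i)$, conditioning on the values already drawn for $(h,1),\dots,(h,i-1)$. Draw the next value from $\hat p_v$, where $\hat p$ is the minimizer returned by a fixed deterministic solver. If the program is infeasible, use a fixed symbol.

Apply \eqref{eq:hybrid} with $P=b_h$ and average over the history. In the $i$th term, the history and the conditioned values have their true joint law. Since $\nu$ is feasible, $\Phi(\hat p)\le\Phi(\nu)$, and Lemma~\ref{lem:lp} bounds the term by
\[
\E\,\Phi(\nu)=\sum_Tc_T\,\E\,r_T(X_T)\le2(1+\zeta)^{1-K}.
\]
Here we used \eqref{eq:moment} and Lemma~\ref{lem:cover}. Some $K=O(\log(n/\epsilon))$ makes the sum of the $n$ terms at most $\epsilon$. The bounds on memory and running time follow.
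\end{proof}

\section{Planning with short memory}\label{sec:plan}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}, part 1}]
Apply Theorem~\ref{thm:filter} with error $\epsilon'=\epsilon/(2H^2)$, and let $L=O(\log(nH/\epsilon))$ be its window length. Define a fully observed process whose state at step $h$ consists of the last $L$ actions and observations. On action $a$, it draws $x\sim\hat b_h$, then $x'\sim\T_h(\cdot\mid x,a)$, and then an observation of $x'$. It pays the corresponding reward and shifts the window.

Fix any history-dependent policy. By \eqref{eq:hybrid}, with $P$ the law of the history in the POMDP, the histories of the two processes are within distance $\sum_h\E\,\TV(b_h,\hat b_h)\le H\epsilon'$. So the two values of the policy differ by at most $H^2\epsilon'=\epsilon/2$. An optimal policy for the new process is therefore $\epsilon$-suboptimal in the POMDP, and the optimal values differ by at most $\epsilon/2$.

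The new process has at most $(OA)^L$ states per step. The law $\hat b_h$ for one window is found by solving at most $nS$ linear programs of size $2^{O(L)}$. Also $S\le O$, since $Z<1$ forces $W^\top$ to be injective. Dynamic programming therefore takes time $(OA)^{O(L)}$.
\end{proof}

\section{Lower bounds}\label{sec:lb}

Throughout this section $1/\kappa<Z<1$. We may assume that $\Sigma=\F_2$. For a larger alphabet, take rational distributions $b^0,b^1$ with disjoint supports that nearly attain $Z$, and represent the bit $\sigma$ at each step by a fresh sample from $b^\sigma$. Gates can read the bit from the sample, and the agent sees the bit through a binary sensor whose coefficient still lies in $(1/\kappa,1)$.

\subsection{Switchboards}\label{sec:switch}

A \emph{random label} is a pair $(x,y)$ with $x$ a uniform bit and $y\sim W(\cdot|x)$. A sequence of labels $(x_e,y_e)$ is \emph{balanced} if $\prod_eW(y_e|x_e)=\prod_eW(y_e|x_e+1)$. Let $q_\ell$ be the probability that $\ell$ independent random labels are balanced.

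Let $\Gamma_0$ be the multigraph on $\{0,\dots,D\}$ with $d$ parallel edges between each pair of consecutive vertices. A walk is \emph{non-backtracking} if it never uses the same edge twice in a row. The next lemma, proved in Appendix~\ref{app}, is where we use $\kappa Z>1$.

\begin{lemma}\label{lem:loops}
There are integers $D,\ell$ and a set $\B$ of closed walks of length $\ell$ from $0$ in $\Gamma_0$, called \emph{loops}, such that every concatenation of loops is non-backtracking and $\mu:=|\B|\,q_\ell>1$.
\end{lemma}

A \emph{switchboard} $\Gamma$ of order $Q$ is a random lift of $\Gamma_0$. Each vertex becomes a layer of $Q$ vertices, and each edge becomes an independent uniform perfect matching between two layers. The vertices of layer $0$ are the \emph{ports}. We give the edges independent random labels $(x,y)$. For a path $P$, we write $x+P$ for the result of flipping $x$ on $P$.

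\begin{lemma}\label{lem:switch}
There is $\theta>0$ such that the following holds for all large $Q$ and all distinct ports $u,v$. There is a rule that, given $(\Gamma,x,y)$, selects either nothing or a simple path from $u$ to $v$, and has these properties.
\begin{enumerate}
\item It selects a path with probability at least $\theta$.
\item If it selects $P$ on $(\Gamma,x,y)$, then $P$ is balanced, and it also selects $P$ on $(\Gamma,x+P,y)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $c>0$ be a small constant, and choose $t$ with $cQ/\mu^2\le\mu^{2t}\le cQ$. A \emph{route} is a simple path from $u$ to $v$ that projects to a concatenation of $2t$ loops and is balanced on each of the $2t$ corresponding segments. Select $P$ if it is the only route for $(x,y)$ and also the only route for $(x+P,y)$. Property 2 is immediate.

Fix a word of $2t$ loops and lift it from $u$, exposing one edge at a time. The walk is non-backtracking and has length $O(\log Q)$. With probability $1-o(1)$ it avoids itself and $v$ until its last step, and that step then reaches $v$ with probability at least $1/Q$. So the word gives a route with probability at least $q_\ell^{2t}/(2Q)$. The expected number of routes is therefore at least $c/(2\mu^2)$.

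We claim that, conditioned on a word lifting to a given simple path $P$ from $u$ to $v$, and for \emph{any} labels on $P$, there is a route other than $P$ with probability at most $1/4$. Applying the claim to both $x$ and $x+P$ shows that a route is selected with conditional probability at least $1/2$. Since at most one path is selected, property 1 follows with $\theta=c/(4\mu^2)$.

To prove the claim, we explore $\Gamma$ from $u$. Generation $0$ is $\{u\}$. For $i<t$, expose the lifts of all loops from each vertex of generation $i$, with their labels. The endpoints of the balanced lifts form generation $i+1$. Then explore from $v$ in the same way, using reversed loops. Abort at a \emph{collision}, meaning that a newly exposed edge leads to a vertex of $P$ or to a vertex already seen. Abort also if more than $\sqrt Q/6$ new edges are needed. If we never abort, then $P$ and the exposed edges form a tree. This tree contains both halves of every route, so there is no route other than $P$.

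For large $Q$, at most $\sqrt Q/3$ vertices are seen, counting those of $P$. The far end of a new edge is uniform among at least $Q/2$ vertices. So a collision occurs with probability at most $(\sqrt Q/6)(\sqrt Q/3)(2/Q)=1/9$.

Before a collision the known edges form a tree, in which non-backtracking walks are shortest paths. A vertex of generation $i$ is thus at distance exactly $i\ell$ from its starting port. It follows that the two explorations share no new edge, and that each generation has at most one vertex on $P$. That vertex has at most $|\B|$ children. The loops from any other vertex of the generation lead away from $P$ and use only new edges with fresh labels. Such a vertex has at most $\mu$ children in expectation before we abort. So the expected generation sizes satisfy $n_{i+1}\le\mu n_i+|\B|$, and the expected number of exposed edges is $O(\mu^t)=O(\sqrt{cQ})$, with a constant independent of $c$. For small $c$, Markov's inequality shows that we abort for lack of edges with probability at most $1/8$. As $1/9+1/8<1/4$, the claim follows.
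\end{proof}

\subsection{Hiding a linear computation}

Let $M=\lceil1000/\theta\rceil$. Let $Q$ be a large constant, fixed below, and let $N$ be a multiple of $Q$. A \emph{register} consists of $N$ variables called \emph{trunks} and $dMN$ auxiliary variables. Its \emph{value} is the sum of its trunks in $\F_2$.

\paragraph{Hubs.} A \emph{hub} is the following sequence of $2M+D+1$ steps on one register. Variables that are not mentioned in a step keep their values.
\begin{enumerate}
\item For $i=1,\dots,M$ and for each trunk $j$, a gate writes a fresh uniform bit on an auxiliary variable and adds it to the trunk. We call this bit the \emph{leg} $(j,i)$.
\item For each $i$, a uniformly random bijection assigns the $N$ legs $(\cdot,i)$ to the ports of $N/Q$ independent switchboards. All switchboards then run in parallel, one layer per step, with vertices as gates and edges as wires.
\begin{itemize}
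\item A port writes $d$ uniform bits, conditioned to sum to its leg.
\item A vertex in layers $1,\dots,D-1$ writes $d$ uniform bits, conditioned to sum to the sum of its $d$ inputs plus an \emph{offset}. The offsets are independent uniform bits.
\item A vertex in layer $D$ outputs the sum of its inputs and clears its other variables. One such vertex also adds all the offsets of its switchboard.
\end{itemize}
\item For $i=1,\dots,M$, the $N$ outputs of the $i$th group of switchboards are added to the trunks, one to each, and cleared.
\end{enumerate}
A hub uses gates on at most $d$ variables and preserves the value of the register. We call the bijections, graphs and offsets the \emph{wiring}. It is drawn independently for each hub when the POMDP is built, and it is known to the agent. Because legs and offsets are uniform, the values and observations on switchboard edges are independent random labels, as Lemma~\ref{lem:switch} requires.

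\paragraph{Cores.} Let $p_0=\sum_y\min(W(y|0),W(y|1))$, which is positive. We generate the observation of each wire that is not a switchboard edge in two stages. With probability $p_0$ the wire is \emph{blind}, and $y$ is drawn with probability $\min(W(y|0),W(y|1))/p_0$, whatever its value. Otherwise $y$ is drawn from the remainder of $W(\cdot|x)$.

Call a trunk \emph{active} in a hub if its wires throughout the hub are blind, the wires that carry its legs to the ports are blind, and an independent coin shows heads. The number of wires involved does not depend on $Q$. So we can fix $Q$ large enough for Lemma~\ref{lem:switch}, and bias the coin, so that each trunk is active with probability exactly $1/Q$. Put $\alpha=1/(4Q)$.

If exactly two ports of a switchboard receive legs of active trunks, apply the rule of Lemma~\ref{lem:switch} to them. If it selects a path, \emph{link} the two trunks. If some component of the link graph contains more than half of the active trunks and has size at least $\alpha N$, it is the \emph{core} of the hub. Otherwise the core is empty.

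The core is determined by randomness that can be drawn without knowing the values of the trunks. Cores of different hubs are independent, and the law of a core is invariant under permutations of $[N]$.

\begin{lemma}\label{lem:core}
The cores of any four hubs have a common element with probability $1-e^{-\Omega(N)}$.
\end{lemma}

\begin{proof}
Let $N'=N/Q$. A switchboard receives exactly two active legs with probability $\frac12(1-1/Q)^{Q-1}\ge1/6$. Within one of the $M$ groups, the switchboards produce links independently. So with probability $1-e^{-\Omega(N)}$, the number $a$ of active trunks lies in $[N'/2,2N']$, and every group produces at least $s=\lfloor\theta N'/24\rfloor$ links. Condition on the active set and on the number of links in each group. By symmetry, the groups give independent uniform matchings of these sizes on the active set.

If no component has more than $a/2$ vertices, then some cut with at least $a/4$ vertices on each side is crossed by no link. Fix such a cut and reveal $s$ links of each matching, one at a time. Since $2s\le a/6$, each side always has at least $a/12$ vertices unused by the current matching. So each link crosses with conditional probability at least $1/12$. A union bound over cuts gives failure probability at most $2^{2N'}(11/12)^{Ms}=e^{-\Omega(N)}$, by the choice of $M$. As $a/2\ge\alpha N$, the core is nonempty with probability $1-e^{-\Omega(N)}$.

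Given its size, the core is a uniform subset of $[N]$. Up to probability $e^{-\Omega(N)}$, it can therefore be coupled to contain a set that includes each trunk independently with probability $\alpha/2$. Four independent such sets have no common element with probability $(1-(\alpha/2)^4)^N$.
\end{proof}

\paragraph{Compiling a circuit.} A \emph{logical circuit} proceeds in rounds. In each round, every bit in use takes part in exactly one \emph{operation}: the identity, an addition $(s,s')\mapsto(s,s+s')$, or a \emph{load}, which has no input and creates a bit. A bit may be \emph{discarded} after any round, and all bits are discarded at the end.

To compile the circuit, store each bit in a register. Perform identities and additions separately on each trunk index $j\in[N]$. Perform a load by overwriting the trunks of a free register with a vector in $\F_2^N$, whose sum is the bit loaded. After each round, run a hub on every register in use. An operation is \emph{sealed} if the cores of the at most four hubs on its inputs and outputs have a common element. By Lemma~\ref{lem:core}, an operation is unsealed with probability $e^{-\Omega(N)}$. These events are independent within a round.

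\begin{lemma}\label{lem:hide}
Condition on all the cores. Let $z,z'$ be two choices of all the loaded vectors. Suppose that at each load they differ only on the core of the next hub, and that the two logical computations agree on the inputs and outputs of every unsealed operation. Then the wiring and the observations have the same joint law under $z$ and $z'$. This remains true if we include the final trunk values of the discarded bits on which the two computations agree.
\end{lemma}

\begin{proof}
Given the wiring and $z$, the trajectory $x$ is uniform on the solutions of the affine equations imposed by the gates. The number of solutions does not depend on $z$. Call a solution of the homogeneous equations, with arbitrary values at the loads, a \emph{variation}.

Let the \emph{record} consist of the wiring, the set of blind wires, the coins, the observations and the selected paths. The record determines the cores. Call a vector \emph{invisible} if it is a sum of indicators of blind wires and selected paths. By Lemma~\ref{lem:switch}, adding an invisible vector to $x$ changes neither the likelihood of the observations nor the selected paths.

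Inside a hub there are two kinds of invisible variations. The first flips an active trunk from the input of the hub to its output. The second comes from a link between trunks $j$ and $j'$. It flips the two legs, the selected path, and both trunks from the creation of those legs onward. This changes no input of the hub, and changes exactly the outputs $j$ and $j'$. Since the core is connected, sums of these variations realize any input and output differences that are supported on the core and have equal sums.

We now prescribe differences at the boundaries of all hubs. After a load, use the difference between $z$ and $z'$. At any other sealed operation, choose a trunk index common to its cores, and put the logical differences of its inputs and outputs on that index. At any other unsealed operation, use zero. When a bit is discarded, put its logical difference on one trunk in the core of its last hub. If that difference is nonzero, then the operation that produced the bit is sealed, so this core is nonempty.

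At each hub, the prescribed differences lie in the core and have equal sums. So they extend to an invisible variation $f$, which we choose as a function of the record. For each record, $x\mapsto x+f$ is a probability-preserving bijection from the trajectories under $z$ to those under $z'$. It fixes the final trunks of every bit on which the computations agree.
\end{proof}

\subsection{Lower bound for planning}

We use two standard facts. The first follows from Shamir's theorem \cite{Sha92}, with public coins and perfect completeness, by appending the verifier's computation to the transcript. The second holds with probability $1-o(1)$ for a random biregular matrix of large enough constant degree \cite{SS96}. We write $|f|$ for Hamming weight.

\begin{fact}\label{fact:game}
Let $\varphi$ be a CNF formula on $m$ variables, with three distinct variables in each clause. The variables are set in order, some by a player and the others by fair public coins. It is \PSPACE-hard to distinguish \emph{yes} instances, where the player can always satisfy $\varphi$, from \emph{no} instances, where every strategy succeeds with probability at most $1/2$.
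\end{fact}

\begin{fact}\label{fact:exp}
There are constants $\Delta$ and $\delta>0$ such that for all large $k$ there is $G\in\F_2^{k\times2k}$, with at most $\Delta$ ones in each row and column, for which $|Gf|\ge|f|$ whenever $|f|\le2\delta k$.
\end{fact}

Given $\varphi$, let $k=\lceil7\log_2(2m)\rceil$ and draw such a matrix $G$. Give each literal $\lambda$ a uniformly random code $c_\lambda\in\F_2^{2k}$. With probability $1-o(1)$, no sum of between one and six distinct codes lies in the row space of $G$. We assume this from now on.

\paragraph{The logical circuit.} We will take $N$ to be a constant, so that the POMDP has $O(\log m)$ variables. A small constant fraction of the operations is then unsealed, and the role of $G$ is to protect against these.

The circuit keeps a \emph{memory} $u\in\F_2^{2k}$, initially zero, and runs in \emph{epochs} of $\Delta+1$ rounds. In its first round, an epoch loads $k$ bits $\rho$, using independent uniform vectors in $\F_2^N$. In the other rounds it adds $G^\top\rho$ to $u$, following a proper edge coloring of the bipartite graph of $G$. It then discards $\rho$.

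Some epochs begin with an \emph{injection} for a literal $\lambda$. During the preceding $O(\log k)$ rounds, on separate registers, we load a bit $e$ as the vector $(e,0,\dots,0)$. We double the number of its copies in each round, by additions into freshly loaded zeros, until there are at least $2k$. In the first round of the epoch we use the copies to add $e\,c_\lambda$ to $u$, and discard them. Injections are spaced so that they do not overlap. At most $7k$ bits are in use at any time.

Call an injection \emph{good} if trunk $1$ lies in the core of every hub adjacent to an operation that handles a copy of $e$ or belongs to the epoch of the injection. This involves $O(k)$ hubs. So for large $N$, an injection is good with probability at least $(\alpha/2)^{O(k)}\ge m^{-C}$, where the integer $C$ does not depend on $N$. Each literal receives $m^{C+1}$ injections, and $T=2m^{C+2}$ is their total number. Put $\eta=1/(32T^4)$.

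\paragraph{The POMDP.} The state consists of the compiled circuit and two more variables, the \emph{coin} and the \emph{latch}. The actions are $0$ and $1$. While the epochs run, the variables of $\varphi$ are handled in order as follows.
\begin{enumerate}
\item If the variable is set by chance, the coin is drawn uniformly and held for $O(\log m)$ rounds. Since $Z<1$, this lets the agent estimate it with error probability at most $\eta^4/m$.
\item The agent's next action \emph{announces} a value for the variable, which is stored in the latch. For a chance variable, the action is also added to the coin, and the agent incurs cost $1$ if the result is nonzero. We call this a \emph{mismatch}.
\item The injections for both literals of the variable are performed. Each bit $e$ is written by a gate that reads the latch. It is $\mathrm{Ber}(\eta)$ if the literal is false, and $0$ otherwise.
\end{enumerate}
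All other actions have no effect. At the end there is a \emph{final cost} of $1$ if $u+c_{\lambda_1}+c_{\lambda_2}+c_{\lambda_3}$ lies in the row space of $G$ for some clause $\lambda_1\vee\lambda_2\vee\lambda_3$. The number of rounds is a polynomial in $m$ whose degree does not depend on $N$. We convert the costs into rewards at the end of the proof.

For a fixed vector $\mathbf e\in\F_2^T$ of injected bits, let $P_{\mathbf e}$ be the joint law of the wiring and the observations of the compiled circuit, given the cores.

\begin{lemma}\label{lem:inject}
If $N$ is a large enough constant and $m$ is large, then with probability at least $1/2$ the cores have the following properties. Every literal has a good injection, and $P_{\mathbf e}=P_0$ whenever $\mathbf e$ is supported on good injections.
\end{lemma}

\begin{proof}
Distinct injections involve disjoint sets of hubs. So the first property fails with probability at most $2m\exp(-m)$.

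For epoch $t$, let $I_t$ be the set of memory coordinates that take part in an unsealed operation. Let $J_t$ be the set of rows $j$ such that $\rho(j)$ takes part in an unsealed operation, or $G_{ji}=1$ for some $i\in I_t$. Put $\delta'=\delta/(\Delta(\Delta+1))$. A given round has more than $\delta'k$ unsealed operations with probability at most $2^{7k}e^{-\Omega(N)\delta'k}$. For large $N$, a union bound over rounds shows that with probability $1-o(1)$ we have $|I_t|,|J_t|\le\delta k$ for all $t$. Assume this.

Consider flipping the bit of a good injection at epoch $t_0$, so that $I_{t_0}=J_{t_0}=\emptyset$. We look for changes $\bar\rho_t$ to the random bits of the epochs $t\ge t_0$. The change in the memory after the first round of epoch $t$ is then
\[
\bar u_t=c_\lambda+\sum_{t_0\le s<t}G^\top\bar\rho_s .
\]
No unsealed operation is affected provided that $\bar u_t$ vanishes on $I_t$ and $\bar\rho_t$ vanishes on $J_t$ for every $t$.

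Suppose that this linear system has no solution. Then there are vectors $g_t$ supported on $I_t$ and $g'_t$ supported on $J_t$ such that $\sum_t(g_t\cdot\bar u_t+g'_t\cdot\bar\rho_t)=1$ identically in $\bar\rho$. Put $f_t=\sum_{s>t}g_s$. Comparing coefficients, and using $g_{t_0}=0$, gives
\[
Gf_t=g'_t\quad(t\ge t_0),\qquad c_\lambda\cdot f_{t_0}=1 .
\]
We show by backward induction that $|f_t|\le|g'_t|$. At the last epoch $f_t=0$. If $|f_{t+1}|\le|g'_{t+1}|\le\delta k$, then $|f_t|\le2\delta k$, and Fact~\ref{fact:exp} gives $|f_t|\le|Gf_t|=|g'_t|$. Since $g'_{t_0}=0$, we obtain $f_{t_0}=0$, a contradiction.

So a solution exists. Summing solutions handles any set of good injections. A bit $\rho(j)$ is changed only if its load is sealed, so the change can be made by flipping one trunk in the core. By Lemma~\ref{lem:hide}, replacing $0$ by $\mathbf e$ and making these flips preserves the law of the wiring and the observations. The flips also preserve the uniform law of the vectors loaded for $\rho$. Hence $P_{\mathbf e}=P_0$.
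\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}, part 2}]
\emph{Yes instances.} Let the agent announce its estimate of each coin and follow a winning strategy for the announced values. The announced assignment then satisfies $\varphi$. Modulo the row space of $G$, the final memory is the sum of the codes that were injected with $e=1$, and these belong to false literals. If there are at most three of them, then by the choice of the codes there is no final cost. So for every wiring the expected cost is at most $\eta^4+(T\eta)^4\le\eta^3/16$.

\emph{No instances.} Fix a deterministic policy, which may depend on the wiring. Condition on cores that satisfy Lemma~\ref{lem:inject}. The wiring and the observations determine the announced assignment $\xi$. The joint probability of a wiring, the coins of the game, all observations, and injected bits $\mathbf e$ is a product of three terms:
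\begin{itemize}
\item a term for the coin and the latch, which does not involve $\mathbf e$;
\item the product of Bernoulli probabilities $\Pr[\mathbf e\mid\xi]$ from step 3;
\item the probability under $P_{\mathbf e}$ of the wiring and the observations of the circuit.
\end{itemize}
If $\xi$ violates $\varphi$, take the first violated clause, and let $\mathbf e(\xi)$ be the indicator of one good injection for each of its three literals. Replacing $\mathbf e=0$ by $\mathbf e(\xi)$ leaves the first and third terms unchanged, multiplies the second by at least $\eta^3$, and triggers the final cost. Therefore
\[
\Pr[\text{final cost}]\ge\eta^3\Pr[\mathbf e=0\text{ and }\xi\text{ violates }\varphi].
\]
Each coin is independent of the cores and of everything before it. So the agent's announcements define a randomized strategy in the game of Fact~\ref{fact:game}, and with probability at least $1/2$ there is a mismatch or $\xi$ violates $\varphi$. Since $\Pr[\mathbf e\ne0]\le T\eta\le1/4$, the conditional expected cost is at least $\eta^3/4$. Removing the conditioning, the optimal cost is at least $\eta^3/8$ on average over the wiring.

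\emph{Rewards and amplification.} Since $n=O(\log m)$, the full matrices have polynomial size. Since $Z<1$, there is a function $g$ on $\Y$ with $\sum_yW(y|\sigma)g(y)=\sigma$ for $\sigma\in\{0,1\}$. The cost at step $h$ is a function of the state. Let $\tilde c_h(y)$ be its multilinear extension evaluated at $(g(y_1),\dots,g(y_n))$. This is an unbiased estimate of the cost, and $|\tilde c_h|\le\Lambda:=(1+2\|g\|_\infty)^n=m^{O(1)}$. With rewards $R_h=\frac12-\tilde c_h/(2\Lambda)$, the value of a policy is $(H-1)/2$ minus its expected cost divided by $2\Lambda$.

Finally, run $m'$ copies of the construction in sequence, with independent wirings, resetting the state between copies. The optimal cost is a sum of $m'$ independent terms in $[0,m+1]$. It is at most $m'\eta^3/16$ for a yes instance. For a large enough polynomial $m'$, Hoeffding's inequality shows that it is at least $m'\eta^3/10$ with high probability for a no instance, and the corresponding values differ by more than $2$.
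\end{proof}

\subsection{Lower bounds for filtering}

We use the syndrome form of the assumption that learning parity with noise is hard \cite{BFKL93}, with linearly many samples.

\begin{conjecture}\label{con:lpn}
Fix $\eta\in(0,1/2)$. Let $G\in\F_2^{k\times2k}$ be uniform and $\mathbf e\sim\mathrm{Ber}(\eta)^{2k}$. No randomized polynomial-time algorithm recovers $\mathbf e$ from $(G,G\mathbf e)$ with probability at least $1/2$ for all large $k$.
\end{conjecture}

Both parts of the proof use the following observation. Suppose that some function of the state can be estimated from the history with error probability $o(1)$. A sample from the true belief has the same joint law with the history as the true state. So it gives the true value of that function with probability $1-o(1)$.

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:filter-lb}}]
\emph{Part 1.} Use one register, so that $n=\Theta(N)$. Write a uniform vector $z$ on its trunks and hold it for $O(\log n)$ steps, so that the observations determine $z$ with probability $1-o(1)$. Then treat $z$ as a loaded vector and run $e^{cN}$ compiled identity rounds. If $c$ is small, all operations are sealed with probability $1-o(1)$.

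Given such cores, Lemma~\ref{lem:hide} shows that flipping one coordinate of $z$ in the first core does not change the law of the wiring and the later observations. So these are independent of the value of the register. A sample from any estimate that ignores the holding period thus has the correct value with probability at most $1/2+o(1)$. A sample from $b_H$ has the correct value with probability $1-o(1)$. Hence the best such estimate has expected error at least $1/2-o(1)$ on average over the wiring, and therefore for some wiring.

\emph{Part 2.} Let $\eta=\alpha/100$, let $N$ be a multiple of $Q$ of order $k$, and put $s=\lceil\alpha N\rceil$. Define $\eta'$ by $(1-2\eta')^s=1-2\eta$. Rounding $\eta'$ to $k$ bits changes all probabilities below by $o(1)$, and we ignore this.

Given $G$, the logical circuit loads $2k$ vectors with independent $\mathrm{Ber}(\eta')$ coordinates. Their sums form a vector $w$ of independent bits, each equal to $1$ with probability at most $\eta/\alpha=1/100$. The circuit computes $Gw$ in $k$ further registers. These bits are then discarded, and their trunks are held unchanged for $O(\log k)$ rounds, while the registers of $w$ continue with compiled identity rounds. With probability $1-o(1)$, the observations determine $Gw$. Also with probability $1-o(1)$, the vector $w$ is the only one of weight at most $k/25$ with this syndrome, by a union bound over such vectors. So a filter with expected error $1/3$ outputs a state from which we read $w$ with probability at least $2/3-o(1)$.

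It remains to simulate the observations from $(G,G\mathbf e)$. First draw the wiring and all the other internal randomness of the hubs, and compute the cores. With probability $1-o(1)$ every operation is sealed. For the $i$th of the $2k$ loads, reserve the first $s$ trunks of the next core. Draw the other coordinates as prescribed, and let $w'_i$ be their sum. In the real process, the sums of the reserved coordinates are independent $\mathrm{Ber}(\eta)$ bits. We may identify them with $\mathbf e$, so that $w=\mathbf e+w'$.

Now find any $\mathbf e'$ with $G\mathbf e'=G\mathbf e$ by Gaussian elimination. Give the reserved coordinates values with sums $\mathbf e'$, and fill in the trunks and the remaining observations. The real and simulated computations agree on $Gw$. By Lemma~\ref{lem:hide}, for each $\mathbf e$ and $w'$ the simulated wiring and observations have the correct law. Running the filter and subtracting $w'$ recovers $\mathbf e$ with probability at least $2/3-o(1)$, contrary to Conjecture~\ref{con:lpn}.
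\end{proof}

\begin{thebibliography}{DWXY23}\small
\bibitem[ADF16]{ADF16} M. Andrychowicz, S. Dziembowski, S. Faust. Circuit compilers with $O(1/\log n)$ leakage rate. EUROCRYPT, 2016.
\bibitem[AHL02]{AHL02} N. Alon, S. Hoory, N. Linial. The Moore bound for irregular graphs. \emph{Graphs Combin.} 18, 2002.
\bibitem[Ajt11]{Ajt11} M. Ajtai. Secure computation with information leaking to an adversary. STOC, 2011.
\bibitem[AN84]{AN84} M. Aizenman, C. Newman. Tree graph inequalities and critical behavior in percolation models. \emph{J. Stat. Phys.} 36, 1984.
\bibitem[arX26]{MW26} Minimum-weight decoding of general qLDPC codes with linear expected sequential time and logarithmic expected parallel time. arXiv:2612.37329, 2026.
\bibitem[BFKL93]{BFKL93} A. Blum, M. Furst, M. Kearns, R. Lipton. Cryptographic primitives based on hard learning problems. CRYPTO, 1993.
\bibitem[BK98]{BK98} X. Boyen, D. Koller. Tractable inference for complex stochastic processes. UAI, 1998.
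\bibitem[DDF14]{DDF14} A. Duc, S. Dziembowski, S. Faust. Unifying leakage models: from probing attacks to noisy leakage. EUROCRYPT, 2014.
\bibitem[DJS26]{DJS26} O. Dobson, V. Jog, C. H. M. Shiu. Quasipolynomial-time planning for decodable POMDPs. arXiv:2611.09778, 2026.
\bibitem[DWXY23]{DWXY23} J. Ding, Y. Wu, J. Xu, D. Yang. The planted matching problem: sharp threshold and infinite-order phase transition. \emph{Probab. Theory Related Fields} 187, 2023.
\bibitem[DZ97]{DZ97} L. Decreusefond, G. Z\'emor. On the error-correcting capabilities of cycle codes of graphs. \emph{Combin. Probab. Comput.} 6, 1997.
\bibitem[EKM07]{EKM07} E. Even-Dar, S. Kakade, Y. Mansour. The value of observation for monitoring dynamic systems. IJCAI, 2007.
\bibitem[GMR22]{GMR22} N. Golowich, A. Moitra, D. Rohatgi. Planning in observable POMDPs in quasipolynomial time. arXiv:2201.04735, 2022.
\bibitem[Got14]{Got14} D. Gottesman. Fault-tolerant quantum computation with constant overhead. \emph{Quantum Inf. Comput.} 14, 2014.
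\bibitem[ISW03]{ISW03} Y. Ishai, A. Sahai, D. Wagner. Private circuits: securing hardware against probing attacks. CRYPTO, 2003.
\bibitem[KP13]{KP13} A. Kovalev, L. Pryadko. Fault tolerance of quantum low-density parity check codes with sublinear distance scaling. \emph{Phys. Rev. A} 87, 2013.
\bibitem[Moi19]{Moi19} A. Moitra. Approximate counting, the Lov\'asz local lemma, and inference in graphical models. \emph{J. ACM} 66, 2019.
\bibitem[PT87]{PT87} C. Papadimitriou, J. Tsitsiklis. The complexity of Markov decision processes. \emph{Math. Oper. Res.} 12, 1987.
\bibitem[RvH15a]{RvH15a} P. Rebeschini, R. van Handel. Can local particle filters beat the curse of dimensionality? \emph{Ann. Appl. Probab.} 25, 2015.
\bibitem[RvH15b]{RvH15b} P. Rebeschini, R. van Handel. Phase transitions in nonlinear filtering. \emph{Electron. J. Probab.} 20, 2015.
\bibitem[Sha92]{Sha92} A. Shamir. IP = PSPACE. \emph{J. ACM} 39, 1992.
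\bibitem[Sly10]{Sly10} A. Sly. Computational transition at the uniqueness threshold. FOCS, 2010.
\bibitem[SS96]{SS96} M. Sipser, D. Spielman. Expander codes. \emph{IEEE Trans. Inform. Theory} 42, 1996.
\bibitem[TZ97]{TZ97} J.-P. Tillich, G. Z\'emor. Optimal cycle codes constructed from Ramanujan graphs. \emph{SIAM J. Discrete Math.} 10, 1997.
\bibitem[vdB93]{vdB93} J. van den Berg. A uniqueness condition for Gibbs measures, with application to the 2-dimensional Ising antiferromagnet. \emph{Comm. Math. Phys.} 152, 1993.
\bibitem[Wei06]{Wei06} D. Weitz. Counting independent sets up to the tree threshold. STOC, 2006.
\bibitem[ZG25]{ZG25} Y. F. Zhang, S. Gopalakrishnan. Stability of mixed-state phases under weak decoherence. arXiv:2511.01976, 2025.
\end{thebibliography}

\appendix
\section{Technical lemmas}\label{app}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:test}}]
The positive functions $r$ that satisfy the product condition form a convex set. It suffices to find one whose $|\Sigma|$ expectations are all strictly below $\beta$, since we can then round it up to rational values. Suppose there is none. By the separating hyperplane theorem, there is a distribution $b$ on $\Sigma$ with $\sum_{\sigma,y}b(\sigma)W(y|\sigma)r(\sigma,y)\ge\beta$ for all such $r$.

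Let $y\sim W^\top b$, let $\pi_y$ be the posterior, and let $m_y$ be its largest mass. For each $y$ we may set $r(\cdot,y)$ to some $t\in(0,1]$ at the likeliest symbol and to $1/t$ elsewhere. Optimizing over $t$ gives $\beta\le\E\,\psi(m_y)$, where $\psi(m)=2\sqrt{m(1-m)}$ for $m\ge1/2$ and $\psi(m)=1$ otherwise. On the other hand, for every $E\subseteq\Sigma$ the definition of $Z$ gives
\begin{equation}\label{eq:cut}
\E\sqrt{\pi_y(E)\pi_y(E^c)}\le\sqrt{b(E)b(E^c)}\;Z\le Z/2 .
\end{equation}
In the binary case, $E=\{0\}$ yields $\beta\le Z$, a contradiction.

In general, fix $y$, write $m=m_y$, and take $E$ uniformly at random. Let $s$ be the posterior mass of the side that omits the likeliest symbol. Then $s\in[0,1-m]$ has mean $(1-m)/2$. If $m\ge1/2$, concavity gives $\E\sqrt{s(1-s)}\ge\frac12\sqrt{m(1-m)}$. If $m<1/2$, then
\[
\E\sqrt{s(1-s)}\ge2\,\E\,s(1-s)=\tfrac12\big(1-\|\pi_y\|_2^2\big)\ge\tfrac14 .
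\]
In both cases $\psi(m)\le4\,\E\sqrt{s(1-s)}$. Averaging over $y$ and using \eqref{eq:cut} yields $\beta\le2Z$, again a contradiction.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:loops}}]
We first bound $q_\ell$ for even $\ell$. On a balanced sequence, $\prod_eW(y_e|x_e)=\prod_e\sqrt{W(y_e|0)W(y_e|1)}$. So $q_\ell$ equals $Z^\ell$ times the probability of balance under the law in which $x_e$ is uniform and, independently, $y_e$ has mass $\sqrt{W(y|0)W(y|1)}/Z$. Under this law, the log-likelihood ratios of the two halves of the sequence are independent, symmetric and identically distributed. Each takes at most $(\ell+1)^{|\Y|}$ values. By Cauchy--Schwarz they cancel with probability at least $(\ell+1)^{-|\Y|}$. Hence $q_\ell\ge Z^\ell(\ell+1)^{-|\Y|}$.

Choose $D\ge2$ with $\kappa^{1-1/D}Z>1$. We count walks by the entropy argument of \cite{AHL02}. The non-backtracking random walk on the directed edges of $\Gamma_0$ is doubly stochastic, so the uniform law is stationary. A fraction $1-1/D$ of the directed edges point to a vertex of degree $2d$, where the walk has $\kappa$ choices. So $s$ steps of the stationary walk have entropy at least $s(1-1/D)\log\kappa$, and there are at least $\kappa^{s(1-1/D)}$ non-backtracking walks with $s+1$ edges.

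Fix distinct edges $e_1,e_2$ between $0$ and $1$. Since $d\ge2$, a non-backtracking walk can always turn around along a parallel edge. So each walk above extends, by $O(D)$ steps at either end, to a closed non-backtracking walk from $0$ that starts with $e_1$ and ends with $e_2$. Keep the extensions with the most common pair of prefix and suffix lengths. They are distinct, and they have a common length $\ell=s+O(D)$, which is even because $\Gamma_0$ is bipartite. They form a set $\B$ of size $\Omega(\kappa^{\ell(1-1/D)})$. Their concatenations are non-backtracking because $e_1\ne e_2$. For large $s$ we get $|\B|\,q_\ell>1$.
\end{proof}

\end{document}
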